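# On the Square-Root Loss of Averaged Optimal Routing in Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaged optimal routing serves $M$ traffic matrices with one set of splittable routes, chosen to minimize the expected maximum channel load. We study how much this loses against routing each matrix separately, in undirected networks with $n$ links of unit capacity. If the network is planar, or more generally excludes a fixed minor, the loss is a factor $O(\sqrt{\log M\log n}\,(\log\log n)^3)$, and $\log M$ can be replaced by an entropy. This improves on the $O(\log n)$ guarantee of oblivious routing whenever $\log M=o(\log n/(\log\log n)^6)$. For every $M$ between $\log n$ and $n$, we give planar networks that match the bound up to a power of $\log\log n$. On the two-dimensional mesh, the worst-case loss is $(\log n)^{1/2+o(1)}$ when $\log n\le M\le(\log n)^{O(1)}$.**

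## I. Introduction

A network often has to keep its routes while its traffic changes. An on-chip network, for example, may be configured once for an application that passes through several phases. If the phases and their frequencies are known, a linear program finds the routes that minimize the expected maximum channel load. Michael, Tang and Suh [14] call this averaged optimal routing. They bounded its loss against routes specialized to each phase, and asked whether better guarantees are possible.

Their bounds add up the demands of flows shared between matrices, and so become weak when many flows are shared. Two other guarantees do not have this defect. After scaling each matrix to have optimal load one, we can route every flow as in the matrix where it is largest, which loses at most a factor $M$. Alternatively, we can ignore the matrices and use an oblivious routing, which loses $O(\log n)$ in an undirected network with $n$ links [15]. Once there are about $\log n$ phases, neither guarantee shows any benefit from knowing the traffic.

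The main contribution of this paper is to determine that benefit for planar networks with unit capacities, up to powers of $\log\log n$. For $\log n\le M\le n$, the worst-case loss is the geometric mean of $\log M$ and $\log n$. The upper bound (Theorem 1) holds in every such network that excludes a fixed minor, including two-dimensional meshes and tori. It allows arbitrary sharing of flows and is achieved by the existing linear program. The lower bound (Theorem 2) holds in planar networks of treewidth at most three. We also show that a sufficiently large mesh can lose $\Omega(\sqrt M)$ (Theorem 3). The results are asymptotic and are not meant as numerical estimates for small chips.

## II. Related Work

Routing for the average of several matrices was studied for the Internet in [18] and for on-chip networks in [13, 14]. Räcke's $O(\log n)$ bound for oblivious routing [15] is optimal even on meshes [1, 12], and was recently shown to be attainable by a single electrical routing [6]. The mesh lower bounds use polynomially many matrices, so in terms of $M$ they give only order $\log M$. For independent random demands, [9] gives an $O(\log^2 n)$ guarantee in directed networks, and [10] gives an $\Omega(\log n/\log\log n)$ lower bound in undirected ones. Logarithmic gaps between static and dynamic routing also arise in network design [7]. We know of no earlier $o(\log n)$ guarantee for arbitrary sets of $\log n$ matrices, even on the mesh.

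Our proof borrows several ideas. Bounding the gradient of a random-walk kernel by an entropy increment is an established technique [2], and our use of it is close in spirit to the localization of electrical flows [8, 16]. Letting each source-destination pair discard a small set of unfavorable choices appears in [5]. The excluded minor enters only through a partition theorem of Bourneuf and Pilipczuk [3]. Our planar example uses recursive substitution of links, as in the diamond graphs of [11], with a different and unbalanced building block.

## III. Problem Formulation

### A. Specialized and Combined Routes

**Network ($G$) –** A connected undirected graph with $n\ge16$ links of unit capacity. Parallel links are allowed, so integer capacities are covered if $n$ denotes the total capacity. The load of a link counts both directions. Treating a link as two opposite channels, as in [14], changes every maximum load by a factor of at most two.

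**Uncertainty Set –** Nonzero traffic matrices $D_1,\dots,D_M$, where $M\ge2$, with probabilities $p_1,\dots,p_M$.

**Routing –** A probability distribution on $s$–$t$ paths for each pair $\langle s,t\rangle$, used for all the matrices.

**Maximum Channel Load ($W_i$) –** The largest load on a link when a routing carries $D_i$. Its minimum over routings is $W_i^*$. The *combined optimal routes* minimize $\sum_ip_iW_i$, and their maximum loads are written $\overline W_i$.

**Loss –** The ratio $\sum_ip_i\overline W_i\big/\sum_ip_iW_i^*$.

### B. Known Results Used

Logarithms are natural, $H$ denotes Shannon entropy, and $x_+=\max(x,0)$. We use

$$(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b, \tag{1}$$

and the fact that the left side is jointly convex and homogeneous.

**Fact 1** ([3, Theorem 1.7]). *Let a graph have no $K_r$ minor, and let $\Delta>0$. Its nodes have a totally ordered partition into parts of diameter at most $\Delta$ with the following property. For each node $x$ and each $R>\Delta$, at most $C_r(R/\Delta)^r$ parts $O$ can be reached from $x$ by a path of length at most $R$ that meets no part earlier than $O$.*

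**Fact 2** (Carne–Varopoulos [4, 17]). *Let a Markov chain be reversible for a measure $\mu$, and at each step stay put or move along an edge of a graph with distance $d$. Its $m$-step transition probability from $x$ to $y$ is at most $2\sqrt{\mu(y)/\mu(x)}\,e^{-d(x,y)^2/2m}$.*

## IV. Performance Guarantee for Combined Optimal Routes

**Theorem 1.** *Let $G$ be a network as in Section III with no $K_r$ minor, where $r\ge5$. For every probability vector $q$ on the matrices, some routing satisfies*

$$\sum_i q_i\frac{W_i}{W_i^*}\le C_r\sqrt{(1+H(q))\log n}\;(\log\log n)^3 .$$

*In particular, the loss obeys this bound with $q_i\propto p_iW_i^*$. Moreover, a single routing has $W_i/W_i^*=O_r(\sqrt{\log M\log n}\,(\log\log n)^3)$ for all $i$.*

From now on, constants may depend on $r$. We deduce the theorem from a dual statement in which the matrices become colors on the links. A flow is an antisymmetric function on oriented links, and $y(\gamma)$ is the sum of $y$ over the links of a path $\gamma$.

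**Proposition 1.** *Let a simple connected graph with $N\ge16$ links have no $K_r$ minor. Give each link $f$ a probability vector $\theta(f)$ on a finite set of colors, and let $H_0$ be the entropy of the average of these vectors. There are unit $s$–$t$ flows $\varphi_{st}$ and lengths $y_i\ge0$ such that*

$$\sum_f\theta_i(f)|\varphi_{st}(f)|\le y_i(\gamma)\tag{2}$$

*for every color $i$, every pair $s\ne t$ and every $s$–$t$ path $\gamma$, and*

$$\frac1N\sum_{i,f}y_i(f)\le C\sqrt{(1+H_0)\log N}\,(\log\log N)^3.\tag{3}$$

*Proof of Theorem 1:* Scale the matrices so that $W_i^*=1$. By the minimax theorem, it suffices to fix weights $\ell_i\ge0$ with $\sum_e\ell_i(e)=q_i$ and to find a routing for which $\sum_{i,e}\ell_i(e)\,\mathrm{load}_i(e)$ obeys the bound.

Subdivide each link $e$ into $k_e=\lfloor n\sum_i\ell_i(e)\rfloor+2$ links. The new graph is simple, has no $K_r$ minor, and has $N\le3n$ links. On the pieces of $e$ put $\theta_i=n\ell_i(e)/k_e$, and give the remaining probability to one extra color. Then $H_0\le H(q)+\log2$.

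Proposition 1 gives flows between the original nodes, which we decompose into paths of $G$, discarding cycles. Average (2) over the paths $\gamma$ of the specialized optimal routing of $D_i$, and sum with weights $D_i(s,t)$. That routing has load at most one, so

$$\sum_e\ell_i(e)\,\mathrm{load}_i(e)\le\frac1n\sum_fy_i(f).$$

Now (3) proves the first claim. The second follows from the optimality of the combined routes. The last follows from $H(q)\le\log M$ and the minimax theorem, since each $W_i$ is convex in the routing. ∎

The rest of this section proves Proposition 1. We label the time windows of a random walk by landmarks and route from landmark to landmark along the walk's expected net flow. Cauchy–Schwarz splits the cost of these flows into two factors. One measures how much the labels reveal about the walk, and totals about $\log N$. The other measures how much they reveal about the colors, and totals about $H_0$.

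For bounded $N$ we can use any paths and the constant lengths $y_i=\sum_f\theta_i(f)$. We therefore assume that $N$ is large.

### A. Labeling a Random Walk

Put $\nu=\log N$ and $\rho_k=2^{k/2}$. Let $L=O(\nu)$ be the least integer with $\rho_L\ge\nu^2N$, and let $T=2^L$. Let $X_0,\dots,X_T$ be the stationary random walk that stays put with probability $1/2$ and otherwise moves to a uniform neighbor. *Step $j$* goes from $X_j$ to $X_{j+1}$. It crosses a given link in a given direction with probability $1/(4N)$, and idles at $x$ with probability $\deg(x)/(4N)$.

For $0\le k\le L$, a *window of level $k$* is a set of steps $I=\{a,\dots,a+2^k-1\}$ with $a$ a multiple of $2^k$. Its *times* are $a,\dots,a+2^k$. The windows form a binary tree, and $I^+$ denotes the parent of $I$.

Each window gets a label $Z(I)=(v(I),b(I))$, consisting of a node and a time.

- At level $0$ the label is $(X_a,a)$.
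- At level $L$ it is $(v_0,0)$, for a fixed node $v_0$.
- At a level $0<k<L$, apply Fact 1 with $\Delta=\rho_k/\nu^2$ and fix a representative node in each part. Let $O$ be the earliest part, in the order of the partition, visited at a time of $I$. Then $v(I)$ is the representative of $O$. The time $b(I)$ is that of the first such visit to $O$, rounded down to a multiple of $B_k$. Here $B_k$ is the least power of two that is at least $\max(1,2^k/\nu^5)$.

A label has at most $N^2$ possible values.

**Lemma 1.** *There are lists $\mathcal L(I,x)$ of at most $\nu^C$ values such that, with probability at least $1-N^{-3}$, the following hold for every level $k$ and window $I$ of that level.*

*(a) If $k\ge1$, then $Z(I)\in\mathcal L(I,X_j)$ for every time $j$ of $I$.*

*(b) The distance from $X_{b(I)}$ to $v(I)$ is at most $C(\sqrt\nu+\rho_k/\nu^2)$.*

*Proof:* Let $U$ be the whole node set, or the union of a part and all later parts in one of the partitions. There are $O(NL)$ such sets. Apply Fact 2 to the walk on $U$ that idles instead of leaving $U$, and take a union bound over $U$ and over times $j<j'$. With probability at least $1-N^{-3}$, whenever the walk stays in $U$ from $j$ to $j'$, the distance from $X_j$ to $X_{j'}$ inside $U$ is at most $C\sqrt{(j'-j)\nu}$.

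Assume this event and let $0<k<L$. The part $O$ is reached from $X_j$ by a path of length at most $C\rho_k\sqrt\nu$ that avoids earlier parts. Fact 1 leaves $\nu^{O(1)}$ choices for $O$, and there are at most $\nu^5+1$ choices for $b(I)$. This proves (a). The distance in (b) is at most $C\sqrt{B_k\nu}+\rho_k/\nu^2$. Levels $0$ and $L$ are immediate. ∎

A *type* $z$ of level $k$ is a window $I$ of that level, together with values for the labels of $I$ and all its ancestors. Let $A_z$ be the event that these values occur. We keep only types with $\Pr(A_z)>0$. Write $v(z),b(z)$ for the value assigned to $I$, and $z^+$ for the induced type of $I^+$.

Let $\tau$ be a uniform step independent of the walk. Let $I_k$ be the level-$k$ window containing $\tau$, with label $Z_k$ and type $z_k$. For a type $z$ with window $I$ of level $k$, define

$$P(z)=\Pr(z_k=z)=\frac{2^k}{T}\Pr(A_z),\qquad \pi_x(z)=\Pr(z_k=z\mid X_\tau=x)=\frac1T\sum_{j\in I}\Pr(A_z\mid X_j=x).$$

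In sums over links we write $f=\{x,x'\}$. We measure the variation of $\pi_x(z)$ across links by

$$\alpha(z)=1+\frac{\rho_k^2}{N\,P(z)}\sum_f\Big(\sqrt{\pi_x(z)}-\sqrt{\pi_{x'}(z)}\Big)^2 .$$

### B. Information Carried by the Labels

Fix a type $z$ and put

$$u_j(x)=\Pr(A_z\mid X_j=x),\qquad u_j(x,x')=\Pr(A_z\mid X_j=x,\,X_{j+1}=x'),$$

$$\mu_j=\Pr(A_z\mid X_0,\dots,X_j),\qquad \mu'_j=\Pr(A_z\mid X_j,\dots,X_T).$$

For any window $J$, with first time $a$ and last time $a'$, define

$$S(z,J)=\mathbb E\Big[\log\frac{\mu_{a'}}{\mu_a}+\log\frac{\mu'_a}{\mu'_{a'}}\,\Big|\,A_z\Big].$$

**Lemma 2.** *Each of the quantities*

$$\frac1N\sum_{j\in J}\sum_f\Big(\sqrt{u_j(x)}-\sqrt{u_j(x')}\Big)^2,\qquad \frac1N\sum_{j\in J}\sum_f\Big(\sqrt{u_j(x,x')}-\sqrt{u_j(x',x)}\Big)^2$$

*is at most $16\Pr(A_z)S(z,J)$.*

*Proof:* By (1) and the martingale property,

$$\mathbb E(\sqrt{\mu_{j+1}}-\sqrt{\mu_j})^2\le\mathbb E\big[1_{A_z}\log(\mu_{j+1}/\mu_j)\big].$$

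Given $(X_j,X_{j+1})$, the conditional mean of $\mu_{j+1}$ is $u_j(X_j,X_{j+1})$. By the Markov property, that of $\mu_j$ is $u_j(X_j)$. The same statements hold with time reversed. By convexity, the numbers

$$\delta_j=\mathbb E\Big(\sqrt{u_j(X_j,X_{j+1})}-\sqrt{u_j(X_j)}\Big)^2+\mathbb E\Big(\sqrt{u_j(X_j,X_{j+1})}-\sqrt{u_{j+1}(X_{j+1})}\Big)^2$$

therefore satisfy $\sum_{j\in J}\delta_j\le\Pr(A_z)S(z,J)$.

In $\delta_j$, each link accounts for the four steps $(x,x')$, $(x',x)$, $(x,x)$ and $(x',x')$, each with weight $1/(4N)$. Consider the chains

$$u_j(x),\quad u_j(x,x'),\quad u_{j+1}(x'),\quad u_j(x',x'),\quad u_j(x'),$$

$$u_j(x,x'),\quad u_j(x),\quad u_j(x,x),\quad u_{j+1}(x),\quad u_j(x',x).$$

In each chain, the four consecutive pairs give distinct terms of this link's contribution to $\delta_j$. By Cauchy–Schwarz, step $j$ contributes at most $16\delta_j$ to either quantity. ∎

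Convexity and the first bound give

$$\alpha(z)\le1+16S(z,I),\tag{4}$$

where $I$ is the window of $z$. At level $0$ the definition gives $\alpha(z)\le3$ directly.

**Lemma 3.** *There is $\Lambda=O((\log\nu)^2)$, with $\Lambda\ge3$, such that*

*(a) $\mathbb E(\alpha(z_k)-\Lambda)_+\le C\nu^{-4}$ for every $k$;*

*(b) $\sum_{k<L}\mathbb E\,S(z_k,I_{k+1})\le C\nu\Lambda$.*

*Proof:* We first show that, for $k\ge1$ and some $\Lambda_0=O((\log\nu)^2)$,

$$\mathbb E\big(S(z_k,I_k)-\Lambda_0\big)_+\le C\nu^{-4}.\tag{5}$$

Let $\lambda=\lceil6\log_2\nu\rceil$. Call the labels in $z_k$ of levels below $k+\lambda$ *near*, and the others, if any, *far*. Let $\mu_j^{\rm far}$ be the probability of the far values given $X_0,\dots,X_j$. All probabilities are evaluated at the values that actually occur. Since $\mu_{a'}\le\mu^{\rm far}_{a'}$,

$$\log\frac{\mu_{a'}}{\mu_a}\le\log R+\xi,\qquad\text{where}\quad R=\frac{\mu^{\rm far}_{a'}}{\mu^{\rm far}_a},\quad \xi=\log\frac{\mu_a^{\rm far}}{\mu_a}.\tag{6}$$

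Multiply the inequality $R(\log R-1)_+\le R\log R-R+1$ by $\mu_a^{\rm far}$, take expectations, and sum over the possible far values. This gives $\mathbb E(\log R-1)_+\le\mathbb E\log R$. The $2^\lambda$ windows of level $k$ inside one window of level $k+\lambda$ share their far labels. Their values of $\mathbb E\log R$ telescope to at most the entropy of those labels, which is $O(\nu^2)$. Averaging over windows, we get $\mathbb E(\log R-1)_+=O(\nu^{-4})$.

Next, $e^{-\xi}$ is the probability of the near values given the far values and $X_0,\dots,X_a$. There are at most $N^{2\lambda}$ possible near values. Outside an event of probability $N^{-3}$, Lemma 1 confines them to a list of size $\nu^{C\lambda}$ determined by the window and $X_a$. Hence

$$\Pr(\xi>u)\le\nu^{C\lambda}e^{-u}+\min(N^{-3},N^{2\lambda}e^{-u}).$$

Integrating gives $\mathbb E(\xi-u_0)_+=O(\nu^{-4})$ for some $u_0=O(\lambda\log\nu)$. The backward term of $S$ is handled identically, using $X_{a'}$. Jensen's inequality now gives (5) with $\Lambda_0=2+2u_0$, and (a) follows from (4).

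For (b), apply (6) and its reversal to the window $I_{k+1}$, with $Z_k$ as the only near label. Now $\mathbb E\xi$ is a conditional entropy of $Z_k$, and we obtain

$$\mathbb E\,S(z_k,I_{k+1})\le\mathbb E\,S(z_{k+1},I_{k+1})+2H(Z_k\mid Z_{k+1},\dots,Z_L,\tau).$$

The first terms sum to $O(\nu\Lambda)$ by (5). By the chain rule and Lemma 1, the entropies sum to

$$H(Z_0,\dots,Z_L\mid\tau)\le H(X_\tau)+\sum_{k\ge1}H(Z_k\mid X_\tau,\tau)=O(\nu\log\nu).\qquad∎$$

### C. Flows Between Labels

Give a step the color vector $\theta(f)$ if it crosses $f$, and a new "idle" color otherwise. Let $Y(I)$ be the average of these vectors over the steps of $I$.

Let $z$ be a type with window $I$ of level $k<L$. Consider the following random route from $v(z)$ to $v(z^+)$. It takes a shortest path to $X_{b(z)}$, follows the walk forward or backward to time $b(z^+)$, and then takes a shortest path to $v(z^+)$. Regard this route as a unit flow, and let $\varphi_z$ be its expectation given $A_z$.

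Let $h_i(z)$ be the expected $\theta_i$-length of the two shortest paths given $A_z$, and put $h=\sum_ih_i$. Lemma 1(b) and Jensen's inequality give

$$\mathbb E\,h(z_k)^2\le C(\nu+\rho_k^2/\nu^4).\tag{7}$$

The walk segment uses a set of steps of $I^+$ determined by $z$. Each such step $j$ contributes $\pm(u_j(x,x')-u_j(x',x))/(4N\Pr(A_z))$ to the flow on $f$. Define

$$m_i(z)=\mathbb E[Y_i(I^+)\mid A_z],\qquad F_i(z)=\frac{1}{4N\Pr(A_z)}\sum_{j\in I^+}\sum_f\theta_i(f)\Big(\sqrt{u_j(x,x')}-\sqrt{u_j(x',x)}\Big)^2 .$$

Using $|a-b|\le|\sqrt a-\sqrt b|\sqrt{2(a+b)}$ and Cauchy–Schwarz over $(j,f)$, we get

$$\sum_f\theta_i(f)|\varphi_z(f)|\le h_i(z)+w_i(z),\qquad w_i(z)=2\rho_k\sqrt{m_i(z)F_i(z)}.\tag{8}$$

Put $F=\sum_iF_i$. Since $\sum_im_i\le1$, and by Lemmas 2 and 3(b),

$$\sum_iw_i(z)\le2\rho_k\sqrt{F(z)},\qquad \sum_{k<L}\mathbb E\,F(z_k)\le C\nu\Lambda.\tag{9}$$

The other factor in (8) is controlled by the entropy of the colors.

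**Lemma 4.** $\ \mathbb E\sum_i\max_{k<L}m_i(z_k)\le C(1+H_0)$.

*Proof:* Draw a color $c$ from the color vector of step $\tau$, so that $H(c)\le H_0+\log2$. Put $\bar Y_i(z)=\mathbb E[Y_i(I)\mid A_z]$. Then $\bar Y_i(z_k)=\Pr(c=i\mid z_k)$. As $k$ decreases, this is a martingale in $[0,1]$ with mean $s_i=\Pr(c=i)$. By Doob's inequality its maximum exceeds $u$ with probability at most $s_i/u$. Integrating,

$$\mathbb E\sum_i\max_k\bar Y_i(z_k)\le\sum_is_i\big(1+\log(1/s_i)\big)=1+H(c).$$

It remains to handle the sibling $I'$ of $I$. For a window $I$ of level $k$, let $U(I)$ be the conditional mean of $Y(I)$ given the labels of *all* windows of levels at least $k$. Thus $U(I_k)$ is the law of $c$ given those labels and $I_k$.

These conditionings are nested, so the expected Kullback–Leibler divergences of $U(I_k)$ from $U(I_{k+1})$ sum to at most $H(c)$. The same holds with $I_k'$ in place of $I_k$, since $(I_k',I_{k+1})$ has the same law as $(I_k,I_{k+1})$ and is independent of the walk. By (1),

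$$\sum_{k<L}\mathbb E\sum_i\Big(\sqrt{U_i(I_k)}-\sqrt{U_i(I'_k)}\Big)^2\le4H(c).$$

The event $A_z$ is determined by the labels of levels at least $k$. Using $b\le2a+2(\sqrt a-\sqrt b)^2$, we therefore have

$$m_i(z)=\tfrac12\mathbb E[U_i(I)+U_i(I')\mid A_z]\le\tfrac32\bar Y_i(z)+\mathbb E\Big[\Big(\sqrt{U_i(I)}-\sqrt{U_i(I')}\Big)^2\,\Big|\,A_z\Big].$$

Take the maximum over levels in the first term and the sum over levels in the second. ∎

### D. The Routes

From here on, types have level below $L$. Form an auxiliary network with an arc from $v(z)$ to $v(z^+)$ for each type $z$. The values $\pi_s(z)$ form a unit flow from $s$ to $v_0$ in it. Hence $\beta(z)=\pi_s(z)-\pi_t(z)$ is a unit $s$–$t$ flow.

Put $\eta=1/(4L)$, and call $z$ *significant* if $|\beta(z)|>\eta(\pi_s(z)+\pi_t(z))$. The other arcs carry at most $2\eta L=1/2$ in total. Decompose $\beta$ into paths and cycles, keep the paths that use only significant arcs, and rescale them to value one. Replacing each arc $z$ by $\varphi_z$ gives a unit $s$–$t$ flow $\varphi_{st}$. By (8),

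$$\sum_f\theta_i(f)|\varphi_{st}(f)|\le2\sum_{z\text{ significant}}|\beta(z)|\,\big(h_i(z)+w_i(z)\big).\tag{10}$$

We must charge this cost to an arbitrary $s$–$t$ path $\gamma$. For a type $z$ of level $k$ and a link $f$, put

$$d_f(z)=|\pi_x(z)-\pi_{x'}(z)|,\qquad g_f(z)=\pi_x(z)+\pi_{x'}(z),\qquad a_f(z)=d_f(z)+g_f(z)/\rho_k.$$

Clearly

$$|\beta(z)|\le\sum_{f\in\gamma}d_f(z).\tag{11}$$

This charges each link at every level. The next lemma mostly charges different levels to different links.

Call $f$ *steep* for $z$ if $d_f(z)>\nu^2g_f(z)/\rho_k$. If $\gamma$ has $|\gamma|$ links, the *position* of its $j$th link is $\min(j,|\gamma|+1-j)$. Put $\varepsilon=\eta/(16\nu^2)$, and let $\gamma_k$ consist of the links with position in $(\varepsilon\rho_k,\lceil\rho_k\rceil]$. A link lies in $\gamma_k$ for at most $\kappa=2\log_2(2/\varepsilon)+1=O(\log\nu)$ values of $k$.

**Lemma 5.** *If $z$ is significant and has level $k$, then*

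$$|\beta(z)|\le2\sum_{f\in\gamma\text{ steep}}d_f(z)+4\sum_{f\in\gamma_k}a_f(z).$$

*Proof:* Drop $z$ from the notation and assume by symmetry that $\pi_s>\pi_t$. Let $\psi(x)=\min(\pi_x,\pi_s)$. Call a link an *end link* if its position is at most $\varepsilon\rho_k$. There are at most $2\varepsilon\rho_k$ of them, and if there are any, then $\nu^2/\rho_k\le1/2$.

If $\psi$ changes across $f$, then $g_f\le2\pi_s+d_f$. For an end link that is not steep, this gives $d_f\le4\nu^2\pi_s/\rho_k$. Such links therefore change $\psi$ by at most $8\varepsilon\nu^2\pi_s\le\beta/2$ in total. So the total variation of $\psi$ over links of position at most $\lceil\rho_k\rceil$ is at most

$$\Sigma=\beta/2+\sum_{f\in\gamma\text{ steep}}d_f+\sum_{f\in\gamma_k}d_f .$$

If $|\gamma|\le2\lceil\rho_k\rceil$, these are all the links, and $\beta=\psi(s)-\psi(t)\le\Sigma$.

Otherwise, take the $j$th link $f$, where $\lceil\rho_k\rceil/2<j\le\lceil\rho_k\rceil$. It lies in $\gamma_k$, and $\beta\le\psi(s)\le\Sigma+g_f$. Averaging over these at least $\rho_k/2$ links gives $\beta\le\Sigma+2\sum_{f\in\gamma_k}g_f/\rho_k$. The claim follows in both cases. ∎

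### E. The Lengths

*Proof of Proposition 1:* Call $z$ *regular* if $\alpha(z)\le2\Lambda$. Omitting the argument $z$, define

$$y_i(f)=2\sum_zd_fh_i+2\!\!\sum_{z\text{ irregular}}\!\!d_fw_i+4\!\!\sum_{\substack{z\text{ regular}\\ f\text{ steep for }z}}\!\!d_fw_i+8\kappa\max_k\!\!\sum_{\substack{z\text{ regular}\\ \text{of level }k}}\!\!a_fw_i .$$

In (10), use (11) for the terms $h_i$ and for the irregular types, and use Lemma 5 for the rest. This proves (2).

To prove (3), write $\langle\cdot\rangle$ for the average over links, with $0/0=0$. We have $\langle g_f\rangle=2P(z)$. The definition of $\alpha$ and Cauchy–Schwarz then give

$$\Big\langle\frac{d_f^2}{g_f}\Big\rangle\le\frac{2P(z)\alpha(z)}{\rho_k^2},\qquad \Big\langle\frac{a_f^2}{g_f}\Big\rangle\le\frac{4P(z)\alpha(z)}{\rho_k^2},\qquad\langle d_f\rangle\le\frac{2P(z)\sqrt{\alpha(z)}}{\rho_k}.\tag{12}$$

We bound the four terms of $\sum_i\langle y_i\rangle$ up to constant factors. Inside expectations, $\alpha$, $h$, $F$ and $m_i$ are evaluated at $z_k$.

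By (7) and Lemma 3(a), the first term is at most

$$\sum_k\rho_k^{-1}\mathbb E[\sqrt\alpha\,h]\le C\sqrt\Lambda\sum_k\big(\sqrt\nu/\rho_k+\nu^{-2}\big)=O(\sqrt{\Lambda\nu}).$$

An irregular type has $\alpha\le2(\alpha-\Lambda)_+$. By (9) and Lemma 3(a), the second term is at most

$$\Big(\sum_k\mathbb E(\alpha-\Lambda)_+\Big)^{1/2}\Big(\sum_k\mathbb EF\Big)^{1/2}=O(1).$$

A steep link has $d_f\le\rho_kd_f^2/(\nu^2g_f)$. So the third term is at most

$$\Lambda\nu^{-2}\sum_k\mathbb E\sqrt F\le\Lambda\nu^{-2}\Big(L\sum_k\mathbb EF\Big)^{1/2}=O(1).$$

For the fourth, put $m_i^*(x)=\mathbb E[\max_km_i(z_k)\mid X_\tau=x]$. At each level, $\sum_zg_f(z)m_i(z)\le m_i^*(x)+m_i^*(x')$. By (8) and Cauchy–Schwarz, the maximum in $y_i(f)$ is at most

$$2\big(m_i^*(x)+m_i^*(x')\big)^{1/2}\Big(\sum_k\sum_{\substack{z\text{ regular}\\ \text{of level }k}}\rho_k^2\,\frac{a_f^2}{g_f}\,F_i\Big)^{1/2}.$$

Apply Cauchy–Schwarz once more, over $(i,f)$. By (12), Lemma 4 and (9), the fourth term is at most

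$$\kappa\Big(\mathbb E\sum_i\max_km_i\Big)^{1/2}\Big(\Lambda\sum_k\mathbb EF\Big)^{1/2}=O\Big(\kappa\Lambda\sqrt{(1+H_0)\nu}\Big).$$

Since $\kappa\Lambda=O((\log\nu)^3)$, this proves (3). ∎

## V. Examples Where the Guarantee Is Nearly Tight

### A. Planar Networks

**Theorem 2.** *For all large $n$ and all $M$ with $\log n\le M\le n$, there is a planar network of treewidth at most three, with at most $n$ unit links, and an uncertainty set of at most $M$ matrices whose loss is $\Omega(\sqrt{\log M\log n}/\log\log n)$.*

*Proof:* Fix positive integers $K,L,m$ and put $Q=2K+1$. The network $G_1$ has terminals $o,o'$ and two further nodes $s,t$, joined by one *central* link. Each of the pairs $(o,s)$ and $(t,o')$ is joined by a bundle of $K+1$ paths of $K$ links. Each of the pairs $(o,t)$ and $(s,o')$ is joined by a bundle of $K$ paths of $K+1$ links. Thus $G_1$ has $Q^2$ links, its terminals are at distance $Q$, and it carries a flow of value $Q$ between them.

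Let $G_0$ be one link, and obtain $G_L$ by replacing every link of $G_1$ by a copy of $G_{L-1}$. Then $G_L$ has $Q^{2L}$ links, and its terminal distance and flow value are both $Q^L$. Adding the link $oo'$ to $G_1$ gives $K_4$ with four edges replaced by bundles. Substitution therefore keeps $G_L$ planar and of treewidth at most three.

A *cell of depth $j$* is one of the $Q^{2j}$ copies of $G_{L-j}$. Its *word* in $\{0,1\}^j$ records, with a $1$, each stage at which the central link was chosen. For a link $e$, let $\omega(e)$ be its word, cut after the $m$th $1$ if there is one. There are at most $(L+1)^m$ cut words. For each cut word $\omega$ we define a matrix $D_\omega$, whose probability $p_\omega$ is the fraction of links with $\omega(e)=\omega$.

Call a cell of depth $j<L$ *active* if its word $\sigma$ has fewer than $m$ ones. In $D_\omega$, the pair $\langle s,t\rangle$ of an active cell has demand

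- $Q^{L-j-1}$ if $\omega$ begins with $\sigma0$,
- $KQ^{L-j-1}$ if $\omega$ begins with $\sigma1$,
- zero otherwise.

In the first case, route the demand through the central subcell. In the second, route it through the two bundles at $o$. Either way, the links used have words that first differ from $\omega$ at place $j+1$. No link serves two flows, so $W_\omega^*\le1$.

For any routing, $\sum_\omega p_\omega W_\omega$ is at least the average over links $e$ of the load of $D_{\omega(e)}$ on $e$. Consider an $s$–$t$ path for an active cell of depth $j$. If it crosses the central subcell, it uses at least $Q^{L-j-1}$ links, each counting demand $KQ^{L-j-1}$. Otherwise it crosses a whole bundle, and uses at least $KQ^{L-j-1}$ links, each counting demand $Q^{L-j-1}$. So each active cell adds at least $KQ^{2(L-j-1)}$ to the total over links.

If $Q^2\ge2L/m$, Markov's inequality shows that at least half the cells of each depth are active. The loss is then at least $LK/(2Q^2)\ge L/(6Q)$.

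Now choose

$$L=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad m=\min\Big(L,\Big\lfloor\frac{\log M}{\log(L+1)}\Big\rfloor\Big),$$

and let $Q$ be the least odd integer that is at least $\max(3,\sqrt{2L/m})$. Then $m\ge1$ and $(L+1)^m\le M$. Also $Q\le4\sqrt{L/m}\le\log n$, so there are at most $n$ links. The loss is at least $\sqrt{Lm}/24$, and $m=\Omega(\log M/\log\log n)$. ∎

### B. The Mesh

**Theorem 3.** *Let $L\ge1$ be an integer and $K=\lceil\sqrt L\rceil$. On every $a\times a$ mesh with unit links and $a\ge4(K+3)^L$, there is an uncertainty set of $L+1$ matrices with loss at least $\sqrt L/16$.*

*Proof:* Put $b_k=2(K+3)^k$. A *band of order $0$* is two adjacent rows, and the $a$ vertical links between them form a *wall*. A band of order $k\ge1$ consists, from top to bottom, of

1. a *gap* of $Kb_{k-1}$ rows,
2. a band of order $k-1$,
3. a *corridor* of $b_{k-1}$ rows,
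4. another band of order $k-1$.

It has $b_k$ rows and $2^k$ walls. Place one band of order $L$ in the mesh.

In each of the $2^{L-k}$ bands of order $k\ge1$, mark $c_k=\lfloor a/(2Kb_{k-1})\rfloor\ge a/(4Kb_{k-1})$ disjoint blocks of $2Kb_{k-1}$ consecutive columns. The *barrier* of a block consists of the $3b_{k-1}$ horizontal links that cross its vertical midline in the rows of the band below the gap.

For each block and each $1\le u\le Kb_{k-1}$, create a flow of order $k$ between the $u$th columns to the left and right of the midline. Both its endpoints lie in corridor row $u\bmod b_{k-1}$. It has rate $1$ in $D_k$, rate $1/K$ in $D_0$, and rate zero in the other matrices. Put $p_0=1/2$ and $p_k=1/(2L)$ for $1\le k\le L$.

Routing all flows straight along their corridors shows that $W_0^*\le1$. For $D_k$, send flow $u$ up its column, along row $u$ of the gap, and down again. These paths share no link, so $W_k^*\le1$.

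Now take any routing, and let $\phi_k$ be the fraction of the order-$k$ traffic that crosses its own barrier. Averaging over barrier links gives $W_k\ge\phi_kK/3$.

A path that avoids its barrier must cross the midline above the upper sub-band or below the lower one. It therefore makes at least $2^k$ wall crossings. Averaging over the $2^La$ wall links gives

$$W_0\ge\frac1{2^La}\sum_{k=1}^L2^{L-k}c_kb_{k-1}(1-\phi_k)\,2^k\ge\sum_{k=1}^L\frac{1-\phi_k}{4K}.$$

Hence

$$\sum_{k=0}^Lp_kW_k\ge\frac L2\min\Big(\frac1{4K},\frac K{3L}\Big)\ge\frac{\sqrt L}{16}.\qquad∎$$

A large square mesh with $n$ links admits $L=\Theta(\log n/\log\log n)$. So for $\log n\le M\le(\log n)^{O(1)}$, Theorems 1 and 3 determine its worst-case loss over sets of at most $M$ matrices. It is $\sqrt{\log n}$, up to a power of $\log\log n$.

## VI. Summary and Future Work

In undirected planar networks with $n$ unit links and $\log n\le M\le n$ traffic matrices, the worst-case loss of averaged optimal routing is $\sqrt{\log M\log n}$, with upper and lower bounds a factor $O((\log\log n)^4)$ apart. With polylogarithmically many phases, knowing the traffic thus reduces the logarithmic loss of oblivious routing to roughly its square root, and even on the mesh it can do no better.

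Three questions remain open. For $M$ much smaller than $\log n$, the worst planar loss lies between order $\sqrt M$ and $M$, and we do not know its exponent. On the mesh itself, our bounds separate as $M$ grows well beyond polylogarithmic. Finally, it would be useful to remove the $\log\log n$ factors and to allow arbitrary capacities without counting them in $n$.
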